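# Stable saddle points of Belief Propagation with sequential updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belief propagation approximates the marginals of a Markov random field by iterating local updates, and its fixed points are the stationary points of the Bethe free energy. It is generally accepted that the stable ones are local minima. This has been proved for parallel updates, whereas in practice messages are often updated one after the other. We determine the update patterns for which the statement holds. It is true, with any damping, when every closed walk takes the same number of sweeps to travel in both directions. For every other pattern and every fixed damping, we construct an Ising model whose only stable fixed point is a saddle point. This covers the plain sweep through the variables of a large complete graph. Updating the variables in uniformly random order does not prevent convergence to a saddle point either.

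## 1 Introduction

Let $\mathcal G=(\mathbb V,\mathbb E)$ be a finite simple graph whose vertices carry variables $x_i\in\{1,\dots,q\}$. A pairwise Markov random field on $\mathcal G$ is a probability measure

$$p(x)\propto\prod_{i\in\mathbb V}\phi_i(x_i)\prod_{ij\in\mathbb E}\psi_{ij}(x_i,x_j),$$

and we take all potentials to be strictly positive. We write $\partial i$ for the set of neighbours of $i$. Each edge has two orientations, $e=i\to j$ and $\bar e=j\to i$.

The marginals of $p$ are hard to compute in general, and belief propagation (BP) [1] is a standard way to approximate them. Its fixed points are the stationary points of the Bethe free energy [2]. Heskes [3] showed that a stable fixed point of sufficiently damped BP is a local minimum. Watanabe and Fukumizu [4, 5] proved this for parallel updates with any damping, by means of a graph zeta function.

The result is usually quoted without reference to the order of the updates [6, 7], and it is the reason why BP is regarded as a minimization method. It also has consequences for learning. Marginals at which the Bethe Hessian is indefinite are considered out of reach of BP whatever the parameters, and have been called unbelievable [8, 9].

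Sequential updates are often preferred in practice, because they tend to converge more reliably [10]. The proofs above do not cover them, except in the limit of strong damping, where the order no longer matters. There are reasons to expect the same conclusion. The Gauss–Seidel method converges on a symmetric matrix with positive diagonal only if the matrix is positive definite [14]. Mooij and Kappen [11] also observed that the onset of instability of sequential BP in antiferromagnets is tied to the Bethe free energy. To our knowledge, the question has not been decided.

We show here that the answer is negative in general. Theorem 4.1 gives the exact condition on the update pattern under which stable fixed points must be local minima. Theorem 4.5 shows that any nondegenerate fixed point of even index of an Ising model can be stabilized, up to an arbitrarily small error, by adding hidden variables that leave the distribution unchanged. Theorem 4.6 treats random updates.

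Section 2 defines the algorithm and its schedules. Section 3 relates the linearized algorithm to the Bethe Hessian. The three theorems are stated and proved in Section 4, and Section 5 closes with some open questions.

## 2 Belief propagation and its schedules

We use logarithmic messages $\mu_{i\to j}(x_j)$ modulo additive constants, so that normalization plays no role [12, 13]. With step size $\alpha\in(0,1]$, the update of $e=i\to j$ is

$$\mu_e\leftarrow(1-\alpha)\mu_e+\alpha\Lambda_e(\mu),\qquad \Lambda_e(\mu)(x_j)=\log\sum_{x_i}\psi_{ij}(x_i,x_j)\phi_i(x_i)\exp\sum_{k\in\partial i\setminus j}\mu_{k\to i}(x_i).$$

Undamped BP is the case $\alpha=1$. The beliefs are

$$b_i\propto\phi_i\exp\sum_{k\in\partial i}\mu_{k\to i},\qquad b_{ij}\propto\psi_{ij}\,b_ib_j\exp(-\mu_{j\to i}-\mu_{i\to j}).$$

These formulas put the fixed points in one-to-one correspondence [2] with the stationary points, among positive and locally consistent beliefs, of the Bethe free energy

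$$F(b)=\sum_{ij}\sum_{x_i,x_j}b_{ij}\log\frac{b_{ij}}{\psi_{ij}}-\sum_i\sum_{x_i}b_i\log\bigl(\phi_i\,b_i^{|\partial i|-1}\bigr).$$

The *index* of a fixed point is the number of negative eigenvalues of the Hessian of $F$. The fixed point is *nondegenerate* if this Hessian is nonsingular.

A *schedule* assigns an integer rank $\tau(e)$ to each oriented edge. A *sweep* updates every message once, by increasing rank, with messages of equal rank updated simultaneously. The fixed points of a sweep depend neither on $\tau$ nor on $\alpha$. A fixed point is *stable* if the Jacobian $T$ of the sweep has spectral radius less than $1$, and *unstable* if this radius exceeds $1$.

**Definition 2.1.** For consecutive oriented edges $e=k\to i$ and $e'=i\to j$, where $j=k$ is allowed, let $d(e,e')=\mathbf 1\{\tau(e)\ge\tau(e')\}$. The *delay* of a closed walk $\gamma=(e_1,\dots,e_\ell)$ is

$$d(\gamma)=d(e_1,e_2)+\dots+d(e_{\ell-1},e_\ell)+d(e_\ell,e_1).$$

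The schedule is *reversible* if every closed walk $\gamma$ has the same delay as its reversal $\bar\gamma$.

The delay counts the sweeps that information needs to travel around $\gamma$. The common schedules behave as follows.

* The parallel schedule has constant $\tau$. The delay is the length of the walk, so the schedule is reversible.
* The *forward–backward* schedule visits the variables in increasing order, each one sending to its later neighbours, and then in decreasing order, each one sending to its earlier neighbours. The delay is the number of times the walk passes from a descent to an ascent, so the schedule is reversible.
* A *variable sweep* has $\tau(i\to j)=\rho(i)$, where neighbours have different values of $\rho$. The delay is the number of descents of $\rho$ along the walk. Such a sweep is reversible exactly when every closed walk has as many ascents as descents, which is Young's condition of consistent ordering [14]. This holds for the raster scan of a rectangular four-neighbour grid, and fails on every graph with an odd cycle.

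Schedules are often specified on classes of variables, such as the classes of a colouring. We formalize this as follows.

**Definition 2.2.** A *pattern* is a connected graph $\mathcal K$ with a schedule $\tau$. A graph $\mathcal G$ *follows* the pattern if it is equipped with a graph homomorphism to $\mathcal K$, and each oriented edge of $\mathcal G$ has the rank of its image.

The graph $\mathcal K$ follows its own pattern. A graph that follows a reversible pattern has a reversible schedule.

## 3 Linearized dynamic and Bethe Hessian

Consider a fixed point with beliefs $b$. As in [13], we express the Jacobian through conditional beliefs and measure perturbations in the local $L^2$ norms of the beliefs. Related expressions appear in [5, 12].

Let $L_i$ be the space of centred functions in $L^2(b_i)$. A perturbation $\xi_{k\to i}$ of $\mu_{k\to i}$ is an element of $L_i$. Let $C_{ji}:L_i\to L_j$ be conditional expectation under $b_{ij}$. Its adjoint is $C_{ij}$, and its norm is less than $1$ because $b_{ij}$ is positive. Define

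$$(C\xi)_{i\to j}=C_{ji}\,\xi_{j\to i},\qquad (R\xi)_i=\sum_{k\in\partial i}\xi_{k\to i},\qquad S=R^*R-I.$$

Both $C$ and $S$ are self-adjoint, and $\|C\|<1$. Differentiating $\Lambda$ shows that its Jacobian is $J=CS$. On $\bigoplus_iL_i$, let

$$H=I-R(I+C)^{-1}CR^*=I-RR^*+R(I+C)^{-1}R^*.\tag{1}$$

The next lemma is a form of the Bethe-zeta formula of [4, 5]. We include its short proof.

**Lemma 3.1.** *The Hessian of $F$ has the same index and nullity as $H$, and $\det(I-J)=\det(I+C)\det H$.*

*Proof.* Write a tangent vector as $\delta b_i=b_ig_i$ and $\delta b_{ij}=b_{ij}g_{ij}$, where $g_i\in L_i$ is the conditional expectation of $g_{ij}$ given $x_i$. The second derivative of $F$ in this direction is

$$\sum_{ij}\|g_{ij}\|^2-\sum_i(|\partial i|-1)\|g_i\|^2.$$

On each edge, decompose $g_{ij}=f(x_i)+f'(x_j)+g_{ij}^\perp$, with $f\in L_i$, $f'\in L_j$ and $g_{ij}^\perp$ orthogonal to all functions of one variable. On the block of $C$ belonging to this edge, the constraints read $(g_i,g_j)=(I+C)(f,f')$. Therefore

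$$\|f+f'\|^2=\langle(g_i,g_j),(I+C)^{-1}(g_i,g_j)\rangle.$$

Since $RR^*=\operatorname{diag}(|\partial i|)$, the second derivative equals $\langle g,Hg\rangle+\sum\|g_{ij}^\perp\|^2$, where $g$ and the $g_{ij}^\perp$ are unconstrained. This proves the first claim. The second follows from $I-J=I+C-CR^*R$ and $\det(I-XY)=\det(I-YX)$. ∎

Let $J(z)$ be obtained from $J$ by multiplying the block in row $e'$ and column $e$ by $z^{d(e,e')}$, and put

$$D=D(z)=\frac{\alpha}{1-(1-\alpha)z}.$$

Note that $D(1)=1$, and that $|D|\le1$ for $|z|\le1$.

**Lemma 3.2.** *If $m$ is the dimension of the message space, then*

$$\det(I-zT)=\bigl(1-(1-\alpha)z\bigr)^m\det\bigl(I-D(z)J(z)\bigr).$$

*Proof.* Write $J(z)=J_0+zJ_1$. An update uses the new values of the messages of lower rank and the old values of the others, so

$$(I-\alpha J_0)T=(1-\alpha)I+\alpha J_1.$$

It follows that $(I-\alpha J_0)(I-zT)=(1-(1-\alpha)z)I-\alpha J(z)$. Since $J_0$ is strictly triangular, $\det(I-\alpha J_0)=1$. ∎

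A fixed point is therefore stable if and only if $I-DJ(z)$ is invertible for all $|z|\le1$. It is unstable if and only if this operator is singular for some $|z|<1$. One constraint then holds for all schedules.

**Proposition 3.3.** *A stable fixed point is nondegenerate and has even index.*

*Proof.* The real polynomial $\det(I-zT)$ equals $1$ at $z=0$ and has no zero in $[0,1]$. By the two lemmas, $\det H>0$. ∎

## 4 Stable fixed points and local minima

An *Ising model* has $x_i=\pm1$, $\psi_{ij}=e^{\beta_{ij}x_ix_j}$ and $\phi_i=e^{\theta_ix_i}$, with couplings $\beta_{ij}$ and fields $\theta_i$. Our main result is the following dichotomy.

**Theorem 4.1.** *Let $(\mathcal K,\tau)$ be a pattern and let $\alpha\in(0,1]$.*

*(i) Suppose that $\tau$ is reversible. For every model on a graph that follows the pattern, each stable fixed point is a nondegenerate local minimum of $F$.*

*(ii) Suppose that $\tau$ is not reversible. There are a graph that follows the pattern and a nonempty open set of Ising models on it for which BP has exactly one stable fixed point. This point is a saddle of index $2$, and BP converges to it from uniform messages. All other fixed points, including all local minima of $F$, are unstable.*

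For constant $\tau$, part (i) is the pairwise case of the theorem of [3, 4, 5]. In part (ii), the graph cannot always be $\mathcal K$ itself, since $F$ is convex on a single cycle [5].

As an example, take a variable sweep on a triangle. The resulting graph is split into three independent sets, so its variables may equally be visited one at a time, class after class. Adding variables and edges with zero parameters does not affect the conclusion. Hence, for all large $n$ and every order of $n$ variables, the conclusion of (ii) holds on an open set of fully connected Ising models.

In this example, the sweep has an invertible Jacobian everywhere when $\alpha<1$. For a $C^1$ map with this property, the initial points that converge to an unstable fixed point form a null set [15]. From almost every initial condition, BP then either converges to the saddle or does not converge.

### 4.1 Reversible schedules

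*Proof of Theorem 4.1 (i).* For $z\in[0,1]$, with the convention $0^0=1$, define

$$(S(z)\xi)_{j\to i}=\sum_{k\in\partial i\setminus j}z^{[d(k\to i,\,i\to j)+d(j\to i,\,i\to k)]/2}\;\xi_{k\to i}.$$

The exponent is symmetric in $j$ and $k$, so $S(z)$ is self-adjoint.

The traces of the powers of $J(z)$ and of $CS(z)$ are sums over closed non-backtracking walks $\gamma$. The two sums have the same coefficients, with factors $z^{d(\gamma)}$ and $z^{(d(\gamma)+d(\bar\gamma))/2}$ respectively. They agree by reversibility, so $J(z)$ and $CS(z)$ have the same characteristic polynomial. In particular, $CS(0)$ is nilpotent.

Join $0$ to $S$ by a path of self-adjoint operators $X$, taking first $X=t\alpha S(0)$ for $t\in[0,1]$, and then $X=D(z)S(z)$ for $z\in[0,1]$. The operator $I-CX$ is invertible on the first part by nilpotency, and on the second by stability.

Suppose first that $C$ is invertible, and let $\nu$ denote the number of negative eigenvalues. The self-adjoint operator $C^{-1}-X$ stays invertible along the path, so $\nu(C^{-1}-S)=\nu(C^{-1})$. Put $G=C^{-1}+I$. Since $\|C\|<1$, $G$ is invertible and $\nu(G)=\nu(C^{-1})$. Thus $\nu(G-R^*R)=\nu(G)$.

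The two Schur complements of

$$\begin{pmatrix}G&R^*\\R&I\end{pmatrix}$$

are $G-R^*R$ and $I-RG^{-1}R^*=H$. They give $\nu(G-R^*R)=\nu(G)+\nu(H)$, and therefore $\nu(H)=0$.

If $C$ is singular, apply the same argument to $C+\varepsilon I$, with $H$ defined by (1). This is possible for small $\varepsilon>0$ because the path is compact. Letting $\varepsilon\to0$ gives $H\succeq0$. In both cases $H$ is nonsingular by Proposition 3.3, and Lemma 3.1 concludes. ∎

### 4.2 Irreversible schedules

To prove (ii), we join a few variables by many weak paths. The free energy depends on the strength of a path, while the algorithm also depends on its two delays. Two paths with opposite strengths and different delays therefore affect the dynamic and nearly cancel in $F$. This is the principle of delayed feedback control [16], and Proposition 3.3 is the analogue of its odd number limitation [17].

For an Ising model, write $\mu_{i\to j}(x_j)=u_{i\to j}x_j$ and $h_i=\theta_i+\sum_ku_{k\to i}$. The undamped update is

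$$\tanh u_{i\to j}\leftarrow\tanh\beta_{ij}\,\tanh(h_i-u_{j\to i}).$$

At a fixed point, $x_i$ has standard deviation $\sigma_i=1/\cosh h_i$ under $b_i$. In the bases given by the standardized spins, $C_{ij}$ is the correlation coefficient of $b_{ij}$.

Call the variables $1,\dots,n$ *hubs*. We consider models in which all other variables have degree two and zero field, and the edges split into *links*. A link is a path from a hub $i$ to a hub $j$, possibly equal to $i$, with no hub in between. Its *strength* $c$ is the product of $\tanh\beta$ over its edges. We assume that all messages leaving a given hub have the same rank.

For a link $(e_1,\dots,e_\ell)$ from $i$ to $j$, let $a=\sum_{k=1}^{\ell}d(e_k,e_{k+1})$, where $e_{\ell+1}$ is any edge leaving $j$. Let $a'$ be the same quantity for the reversed link. The *transfer pair* of the link is

$$(f,g)=D^\ell\,(z^a,z^{a'}).$$

At a fixed point, let $r$ be the product of the correlation coefficients along the link. With $E_{ij}$ the $n\times n$ matrix units, define

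$$B(z)=I-\sum_{\text{links}}\frac{r\,(fE_{ji}+gE_{ij})-r^2fg\,(E_{ii}+E_{jj})}{1-r^2fg}.\tag{2}$$

**Lemma 4.2.** *For $|z|\le1$, the operator $I-DJ(z)$ is singular if and only if $B(z)$ is. The Hessian of $F$ has the index and nullity of $B(1)$.*

*Proof.* Let $\xi=DJ(z)\xi$. For a hub $i$, put $\eta_i=\sum_ez^{d(e,e')}\xi_e$, where $e$ runs over the edges entering $i$ and $e'$ is any edge leaving it. A link from $i$ to $j$ contributes a term $y$ to $\eta_j$ and a term $y'$ to $\eta_i$. Following the link in both directions gives

$$y=rf\,(\eta_i-y'),\qquad y'=rg\,(\eta_j-y).$$

Since $|r^2fg|<1$, this system has a unique solution, with

$$y=\frac{rf\eta_i-r^2fg\,\eta_j}{1-r^2fg}.$$

Thus $\eta$ determines $y$, $y'$ and all the coordinates of $\xi$ along the link. The only remaining equations say that the contributions add up to $\eta$, that is, $B(z)\eta=0$. The two kernels are therefore isomorphic.

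By (1), the quadratic form of $H$ at a vector $(s_i)$ is $\sum_is_i^2+\sum_{ij}Q_{C_{ij}}(s_i,s_j)$, where

$$Q_r(s,t)=\frac{r^2(s^2+t^2)-2rst}{1-r^2}=\frac{(t-rs)^2}{1-r^2}-t^2.$$

The expression $t^2+Q_r(s,t)+Q_{r'}(t,s')$ is strictly convex in $t$, and its minimum is $Q_{rr'}(s,s')$. Eliminating the inner variables one by one preserves index and nullity, and leaves the form of $B(1)$. ∎

A *design* is a finite list of link types of length at least $3$. Each type has end hubs $i,j$, a transfer pair $(f,g)$ and a real weight $w$. The matrix of the design is

$$A(z)=\sum w\,(fE_{ji}+gE_{ij}).$$

To *realize* the design at scale $N$, we add $N$ links of each type, with disjoint inner variables and strength $w/N$. The couplings along a link are given equal absolute values.

**Lemma 4.3.** *Fix a design and let $N\to\infty$.*

*(a) The messages of the added links can be eliminated from the fixed point equations. Their effect is to add $A(1)\tanh h+O(1/N)$ to the vector $h$ of hub fields, where the error is measured in $C^1(\mathbb R^n)$.*

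*(b) At a fixed point, the added links contribute $-\Sigma A(z)\Sigma+O(1/N)$ to $B(z)$, where $\Sigma=\operatorname{diag}(\sigma_i)$. This is uniform for $|z|\le1$ and bounded $h$.*

*Proof.* The messages $v$ and $v'$ that a link delivers to $j$ and $i$ satisfy

$$\tanh v=c\tanh(h_i-v'),\qquad\tanh v'=c\tanh(h_j-v).$$

For given $h$, this is a fixed point equation with contraction ratio $|c|$. Its unique solution is smooth in $h$ and determines the other messages of the link. Both $v$ and $v'$ are $O(c)$ in $C^1$, so $v=c\tanh h_i+O(c^2)$ in $C^1$, and likewise for $v'$.

The beliefs along the link are the marginals of a binary Markov chain. Its two ends have joint law proportional to

$$(1+cxx')\exp\bigl((h_i-v')x+(h_j-v)x'\bigr).$$

Correlations multiply along such a chain, so $r$ is the correlation of this law, and $r=c\,\sigma_i\sigma_j+O(c^2)$. Summing over the $N$ links of each type, with $c=w/N$, proves both claims. ∎

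We next show that a single asymmetric link type gives access to a large class of matrices. Let $\mathcal O$ be the set of functions with real Taylor coefficients that are holomorphic near the closed unit disc. Suppose that the same link types are available between all pairs of hubs, and let $\mathcal P$ be the real span of their transfer pairs.

**Lemma 4.4.** *Let $\omega$ be $zD$ or $zD^2$. Suppose that, for some integers $\ell$ and $0\le a<a'$, the space $\mathcal P$ contains $\omega^k(1,1)$ and $\omega^kD^\ell(z^a,z^{a'})$ for all $k\ge3$. Let $A_*$ have entries in $z^3\mathcal O$, and let $A_*-A_*^{\mathsf T}$ have entries in $z^{a+3}(1-z^{a'-a})\mathcal O$. Then $A_*$ is a uniform limit, on the closed unit disc, of matrices of designs.*

*Proof.* The function $\omega$ is injective near the closed disc. This is clear for the Möbius map $zD$. For $zD^2$, the equation $\omega(z)=\omega(z')$ reduces to $(z-z')(1-(1-\alpha)^2zz')=0$.

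The image of the closed disc is thus a closed Jordan domain, symmetric about the real axis. By Runge's theorem, every element of $\mathcal O$ is a uniform limit of polynomials in $\omega$. By symmetry, their coefficients can be taken real.

Both $\omega/z$ and $D$ are invertible in $\mathcal O$. For every $\varphi\in\mathcal O$, the closure of $\mathcal P$ therefore contains $z^3\varphi\,(1,1)$ and $z^3\varphi\,(z^a,z^{a'})$. By subtraction, it contains $(0,z^{a+3}(1-z^{a'-a})\varphi)$.

It follows that the closure contains $((A_*)_{ji},(A_*)_{ij})$ for each $i<j$, and $\frac12(A_*)_{ii}(1,1)$ for each $i$. Approximate the former by links from $i$ to $j$, and the latter by links from $i$ to itself. ∎

*Proof of Theorem 4.1 (ii).* **The links.** Fix an oriented edge $e_0$ of $\mathcal K$, to be specified below. An *excursion* is a closed walk that begins with $e_0$ and ends with $\bar e_0$. Concatenating excursions adds their lengths, their delays and the delays of their reversals.

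Some excursion has a delay different from that of its reversal. Indeed, let $\gamma$ be a closed walk with $d(\gamma)\ne d(\bar\gamma)$, and let $\zeta$ be a walk that begins with $e_0$ and ends at the starting point of $\gamma$. Passing from the excursion $\zeta\gamma\bar\zeta$ to $\zeta\gamma\gamma\bar\zeta$ adds $d(\gamma)$ to one delay and $d(\bar\gamma)$ to the other. One of these two excursions is therefore asymmetric. After reversing it if necessary, let its length be $\ell$ and its delays be $a<a'$.

Take two hubs with zero field, both mapped to the origin of $e_0$. For each excursion $\gamma$ of length at least $3$, we may use links that are mapped onto $\gamma$. The resulting graph follows the pattern, and every message leaving a hub has rank $\tau(e_0)$. The transfer pair of such a link is $D^{|\gamma|}(z^{d(\gamma)},z^{d(\bar\gamma)})$, so $\mathcal P$ is closed under multiplication. There are two cases.

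* If some edge has $\tau(e)\ne\tau(\bar e)$, take it as $e_0$. The excursion $e_0\bar e_0$ has transfer pair $\omega\,(1,1)$ with $\omega=zD^2$.
* Otherwise, since $\tau$ is not constant and $\mathcal K$ is connected, we can choose consecutive edges $e_0,e_1$ of different ranks. Let $\omega=zD$, so that $D=\alpha+(1-\alpha)\omega$. The excursions $e_0\bar e_0$ and $e_0e_1\bar e_1\bar e_0$ have transfer pairs $\omega^2(1,1)$ and $z^3D^4(1,1)=(\alpha\omega^3+(1-\alpha)\omega^4)(1,1)$.

In both cases, concatenations of length at least $3$ span all the $\omega^k(1,1)$ with $k\ge3$. The hypothesis of Lemma 4.4 on $\mathcal P$ is therefore satisfied.

**The target.** Let $P\ge a+3$ be a multiple of $a'-a$, and set

$$M=\frac14\begin{pmatrix}3&-1\\1&3\end{pmatrix},\qquad A_*(z)=I-(I-z^PM)^4.$$

The eigenvalues of $M$ are $(3\pm\mathrm i)/4$, of squared modulus $5/8$. Moreover $(I-M)^4=-I/64$, so $A_*(1)=\frac{65}{64}I$. The matrix $A_*-A_*^{\mathsf T}$ is a polynomial in $z^P$ that vanishes at $z^P=0$ and $z^P=1$. Lemma 4.4 thus applies to $A_*$.

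By Lemma 4.3, the limiting fixed point equation and the limiting matrix (2) are

$$h=\tfrac{65}{64}\tanh h,\qquad B_*(z)=I-\Sigma A_*(z)\Sigma.$$

The equation has nine solutions, with $h_1,h_2\in\{0,\pm h_*\}$. Strict concavity of $\tanh$ on $(0,\infty)$ gives $\cosh^2h_*>65/64$, so all nine are nondegenerate. Since $\frac{65}{64}\tanh\frac12<\frac12$, we have $h_*<\frac12$. We examine the three kinds of solution.

* At $h=0$, $B_*(z)=(I-z^PM)^4$ is invertible on the closed disc, and $B_*(1)=-I/64$ has index $2$.
* If exactly one coordinate of $h$ vanishes, then $\det B_*(0)=1$ and $\det B_*(1)<0$. So $\det B_*$ has a zero in $(0,1)$.
* If neither coordinate vanishes, $B_*(z)$ is a positive multiple of $(\sinh^2h_*)I+(I-z^PM)^4$. Since $\frac1{64}<\sinh^2h_*<\frac{81}{64}$, we can write $\sinh^2h_*=4t^4$ with $\frac14<t<\frac34$. Choose $z$ with $1-z^P(3+\mathrm i)/4=t(1-\mathrm i)$. The fourth power of this number is $-4t^4$, so $B_*(z)$ is singular. Also $|z|^{2P}=\frac85\bigl((1-t)^2+t^2\bigr)<1$.

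**The finite model.** Choose a design whose matrix is close to $A_*$, and realize it at a large scale $N$. By Lemma 4.3 (a), the fixed point equation is a small $C^1$ perturbation of the limiting one. It therefore has exactly nine solutions, which are nondegenerate and close to those above. One of them is $h=0$, with all messages zero.

By Lemma 4.3 (b), the nine matrices $B$ are uniformly close to their limits on the closed disc. Lemma 4.2 shows that $h=0$ is stable and has index $2$. By Hurwitz's theorem, the other eight determinants still vanish somewhere in the open disc, so these fixed points are unstable.

These properties survive small changes of the couplings and fields, because the fixed points are nondegenerate and stay in a compact set. For small enough changes, the basin of the stable point still contains the uniform messages $u=0$. ∎

In the unperturbed model, the beliefs at the saddle are the marginals of an actual distribution. For large $N$, one may take the distribution proportional to

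$$\prod_{\text{links}}\Bigl(1+\sum_{kl\in\text{link}}x_kx_l\tanh\beta_{kl}\Bigr).$$

It is positive because the couplings are small. It has the required marginals because every link has at least three edges, so that the products $x_kx_l$ along a link are centred and pairwise independent under the uniform law given the hubs. These marginals fail the Hessian test of [8, 9], and sequential BP nevertheless computes them as a stable fixed point.

### 4.3 Stabilizing a prescribed fixed point

The same construction can be attached to a given model. For variable sweeps, it shows that the parity condition of Proposition 3.3 is the only obstacle.

**Theorem 4.5.** *Let $b$ be a nondegenerate fixed point of even index of an Ising model on the variables $1,\dots,n$. Let $\alpha\in(0,1]$ and $\varepsilon>0$. One can add variables $n+1,\dots,n'$, and couplings that involve them, so that:*

*(i) the marginal law of $(x_1,\dots,x_n)$ is unchanged;*

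*(ii) the variable sweep in the order $1,\dots,n'$ has a stable fixed point with the same index as $b$, whose beliefs on the original graph are within $\varepsilon$ of $b$.*

The theorem applies to saddles and also to unstable local minima. A fixed point of odd index can be brought within its scope by first adding a disjoint component with a fixed point of index $1$. The complete graph on four vertices, with zero fields, zero messages and $\tanh\beta=3/4$, is such a component. This step corresponds to the unstable controller of [18]. The proof uses interpolation by invertible matrix functions, a standard device in feedback stabilization [19].

*Proof.* Let all the original variables be hubs, and let $B$ be the matrix (2) at $b$. An edge $ij$ with $i<j$ is a link with transfer pair $D(1,z)$. Hence $B(0)$ is triangular with unit diagonal, while $B(1)=H$ has positive determinant.

Let $L(z)$ be the Taylor polynomial of degree $2$ of $\log(B(0)^{-1}B(z))$ at $0$. By the polar decomposition, a real matrix with positive determinant is a product of two real exponentials. We can therefore choose real $X$ and $Y$ such that

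$$U(z)=B(0)\,e^{L(z)}e^{z^3X}e^{z^3Y}$$

satisfies $U(1)=B(1)$. The matrix $U(z)$ is always invertible, and $U-B=O(z^3)$. Consequently $A_*=\Sigma^{-1}(B-U)\Sigma^{-1}$ has entries in $z^3(1-z)\mathcal O$.

An added link begins with an ascent and ends with a descent. By ordering its inner variables, we can give a link of length $\ell\ge3$ any delays $(a,\ell-a)$ with $1\le a<\ell$. So Lemma 4.4 applies with $\omega=zD^2$ and $(\ell,a,a')=(1,0,1)$, and yields designs whose matrices tend to $A_*$.

Since $A_*(1)=0$, the total weight between any two hubs, equal or not, tends to $0$. For each entry of the design, add a link type with the same ends, the opposite weight and one fixed transfer pair. The matrices still tend to $A_*$, and the links now come in pairs of opposite strengths. In particular, $A(1)=0$.

Summing out the inner variables of such a pair gives a factor proportional to $(1+cx_ix_j)(1-cx_ix_j)$, which is constant. This proves (i).

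Fix a design for which $B-\Sigma A\Sigma$ is close enough to $U$ to be invertible on the closed disc. By Lemma 4.3 (a), its realization perturbs the original fixed point equations by $O(1/N)$ in $C^1$. Since $b$ is nondegenerate, there is a fixed point whose beliefs on the original graph tend to $b$. By Lemma 4.3 (b), its matrix (2) tends uniformly to $B-\Sigma A\Sigma$, which equals $H$ at $z=1$. Lemma 4.2 gives (ii) for large $N$. ∎

### 4.4 Updates in random order

Suppose now that, at each step, a variable is drawn uniformly and independently of the past, and recomputes its outgoing messages without damping. The mean Jacobian of a step is that of damped parallel BP, so a saddle cannot be stable for the averaged linear dynamic. Typical trajectories can nevertheless converge to it, even when its index is odd.

**Theorem 4.6.** *There is an Ising model whose fixed point $u=0$ is a nondegenerate saddle of index $1$ with the following property. Under uniformly random updates, the probability that the messages converge to $0$ tends to $1$ as the initial messages tend to $0$.*

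The proof rests on the matrix

$$A_0=\begin{pmatrix}0&2\\2&-2\end{pmatrix}.$$

We have $\det(I-A_0)=-1$. Yet the updates $y_j\leftarrow(A_0y)_j$, performed in the order $j=1,2,2,1$, send every $y\in\mathbb R^2$ to $0$. We build links that imitate these updates.

*Proof.* **The model.** Let $\pi_p(s)=s^{p-1}e^{-s}/(p-1)!$ on $[0,\infty)$. The functions $\pi_p$ with $p\ge2$ span a dense subspace of $L^1(e^{s/2}ds)$. Indeed, if a bounded function annihilates them, all the derivatives of its Laplace transform vanish at $1/2$. The transform is then constant, and hence zero. Given $\delta>0$, we can thus choose a finite sum $w=\sum w_p\pi_p$ with

$$\int_0^\infty\bigl|w(s)-\delta^{-1}\mathbf 1\{s\le\delta\}\bigr|\,e^{s/2}\,ds\le\delta.\tag{3}$$

Take two hubs with zero field. For each $p$, add $N$ links from hub 1 to hub 2 of strength $2w_p/N$, and $N$ links from hub 2 to itself of strength $-w_p/N$, all with $p$ inner variables.

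The statements of Lemmas 4.2 and 4.3 about $B(1)$ do not involve the schedule. At $u=0$ they give $B(1)=I-(\sum w_p)A_0+O(1/N)$. For small $\delta$ and large $N$, this point is therefore nondegenerate of index $1$.

**The recursion at the hubs.** Update each variable at the rings of its own Poisson clock of rate $1$. To obtain stationary sequences, extend the clocks to negative times, with a fictitious ring of a uniformly chosen hub at $t_0=0$. Let $t_n$, $n\in\mathbb Z$, be the rings of the two hubs, and let $i_n$ be the hub that rings. The gaps $t_n-t_{n-1}$, together with $i_n$ and the other rings inside the gap, form an i.i.d. sequence.

From now on, $\kappa$ denotes a link with an orientation, and $c_\kappa$ its strength. Let $n_0$ be the first index by which both hubs have been updated. For $n\ge n_0$, define a state $\Xi_n=(Y_n,W_n)$, measured in the maximum norm:

* $Y_n(i)$ is the field $h_i$ at the latest update of hub $i$ up to time $t_n$.
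* For $\kappa$ leaving $i$, $W_n(\kappa)$ is $N^{1/4}$ times the message that $i$ was receiving from the first inner variable of $\kappa$ at that update.

Trace back the message that a link $\kappa$ from $i$ to $j$ delivers at time $t_n$, going each time to the last earlier ring of the preceding inner variable. We find that the outgoing message of hub $i$ was read at a time $t_n-s$. If $\kappa$ has $p$ inner variables, the age $s$ has density $\pi_p$ and is independent of the hub clocks. Let $K_n(\kappa)$ be the number of hub rings in $(t_n-s,t_n)$. Given $s$, it is Poisson with mean $2s$. The delivered message is

$$v=\operatorname{artanh}\Bigl(c_\kappa\tanh\bigl(Y_m(i)-N^{-1/4}W_m(\kappa)\bigr)\Bigr),\qquad m=n-1-K_n(\kappa).$$

This holds for all $\kappa$ beyond an almost surely finite index, because the reading times tend to infinity.

We have $|\operatorname{artanh}(c\tanh x)|\le|cx|$ and $|\operatorname{artanh}(c\tanh x)-cx|\le|c||x|^3/3$. So, if $\|\Xi_m\|\le N^{-1/8}$,

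$$|v|\le2|c_\kappa|\,\|\Xi_m\|,\qquad|v-c_\kappa Y_m(i)|\le4N^{-1/4}|c_\kappa|\,\|\Xi_m\|.$$

Let $\Pi_j$ be the linear map that replaces $Y(j)$ by $(A_0Y)_j$, and replaces $W(\kappa)$ by $0$ for every $\kappa$ leaving $j$. Then $\|\Pi_j\|\le4$ and $\Pi_1\Pi_2\Pi_2\Pi_1=0$. Put

$$\lambda=\tfrac18,\qquad Z_n=\max_{n_0\le m\le n}e^{-\lambda(n-m)}\|\Xi_m\|.$$

As long as all earlier states have norm at most $N^{-1/8}$, the preceding bounds give

$$\|\Xi_n-\Pi_{i_n}\Xi_{n-1}\|\le\varepsilon_nZ_{n-1}.\tag{4}$$

Here, with $a_n^{ji}(k)=\sum_{\kappa:\,i\to j}c_\kappa\mathbf 1\{K_n(\kappa)=k\}$,

$$\varepsilon_n=\sum_{i,j}\sum_{k\ge0}e^{\lambda k}\bigl|a_n^{ji}(k)-(A_0)_{ji}\mathbf 1\{k=0\}\bigr|+4N^{-1/4}\sum_\kappa|c_\kappa|e^{\lambda K_n(\kappa)}+2N^{1/4}\Bigl(\sum_\kappa c_\kappa^2e^{2\lambda K_n(\kappa)}\Bigr)^{1/2}.$$

The sequence $(i_n,\varepsilon_n)$ depends only on the clocks, and is stationary and ergodic.

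**The size of the error.** Since $2(e^{3\lambda}-1)<1$, each $K_n(\kappa)$ has a finite exponential moment of order $3\lambda$. There are $O(N)$ links, each of strength $O(1/N)$. The last two terms of $\varepsilon_n$ therefore have mean $O(N^{-1/4})$, with constants that depend on $w$.

Given the hub clocks, distinct unoriented links contribute independently to $a_n^{ji}(k)$. Its conditional variance thus has mean $O(e^{-3\lambda k}/N)$. Replacing each $a_n^{ji}(k)$ by its conditional mean changes the first term by $O(N^{-1/2})$ in $L^1$.

This conditional mean is $(A_0)_{ji}\int_{I_k}w$, where $I_k$ is the set of ages $s$ with exactly $k$ hub rings in $(t_n-s,t_n)$. Now

$$\sum_ke^{\lambda k}\,\mathbf P(s\in I_k)=e^{2(e^\lambda-1)s}\le e^{s/2}.$$

By (3), replacing $w$ by $\delta^{-1}\mathbf 1\{s\le\delta\}$ costs $O(\delta)$ in mean. What remains also has mean $O(\delta)$, because $\sum_{k\ge1}e^{\lambda k}\mathbf P(s\in I_k)=O(\delta)$ for $s\le\delta$. These last two constants are absolute. Choosing first $\delta$ and then $N$, we can make $\mathbf E\,\varepsilon_n$ as small as we wish.

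**Convergence.** Let $V_n$ be the least $k$ such that the word $1,2,2,1$ occurs in $i_{n-k+1},\dots,i_n$. Its law has finite mean and does not depend on the model. When (4) is iterated $V_n$ times, the product of the maps $\Pi$ vanishes. Using $Z_{n-k-1}\le e^{\lambda k}Z_{n-1}$ and $4e^\lambda<5$, we obtain

$$\|\Xi_n\|\le Z_{n-1}\sum_{k<V_n}5^k\varepsilon_{n-k}\le10^{V_n}\bar\varepsilon_nZ_{n-1},\qquad\text{where }\ \bar\varepsilon_n=\sum_{k\ge0}2^{-k}\varepsilon_{n-k}.$$

Under the same smallness condition, and beyond an almost surely finite index $n_1$, it follows that

$$Z_n\le e^{-\lambda}\bigl(1+2\cdot10^{V_n}\bar\varepsilon_n\bigr)Z_{n-1}.\tag{5}$$

For every integer $k\ge0$,

$$\mathbf E\log\bigl(1+2\cdot10^{V_n}\bar\varepsilon_n\bigr)\le4\cdot10^k\,\mathbf E\,\varepsilon_n+\mathbf E\bigl[V_n\mathbf 1\{V_n>k\}\bigr]\log10.$$

Choose $k$, then $\delta$, then $N$, so that the right side is less than $\lambda$. By the ergodic theorem, the products of the factors in (5) tend to $0$ almost surely. In particular, they are bounded.

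Only finitely many updates occur before time $t_{n_1}$, and each multiplies the maximum norm of the messages by at most a constant. There is therefore an almost surely positive radius, depending only on the clocks, with the following property. For initial messages within this radius, induction with (5) keeps all the states below $N^{-1/8}$ and gives $Z_n\to0$. The messages leaving the hubs then tend to $0$, and so do those along the links. The probability that the radius exceeds the norm of the initial messages tends to $1$ as this norm tends to $0$. ∎

## 5 Conclusion

Whether stability forces a BP fixed point to be a local minimum of the Bethe free energy depends on the order of the updates. For pairwise models and schedules that update each message once per sweep, the guarantee holds exactly for reversible patterns. It is not restored by any fixed amount of damping, nor by drawing the variables at random. An implementation that needs the guarantee can use the forward–backward schedule, which costs as many updates as a plain sweep and is reversible on every graph. Arguments that rule out marginals through the Bethe Hessian should likewise specify the schedule.

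Our counterexamples are large and built for the purpose. We do not know how small such a model can be, or how often stable saddles occur in applications. The question also remains open for adaptive schedules such as residual BP [10].
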